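\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}
\hypersetup{hidelinks=true}
\allowdisplaybreaks[4]

\newtheorem{asmp}{\bf\emph{Assumption}}
\newtheorem{thm}{\bf\emph{Theorem}}
\newtheorem{lem}{\bf\emph{Lemma}}
\newtheorem{rmk}{\bf\emph{Remark}}
\newtheorem{defn}{\bf\emph{Definition}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mtci}{\mathcal{I}}
\newcommand{\mtcb}{\mathcal{B}}
\newcommand{\mtcu}{\mathcal{U}}
\newcommand{\Let}{\coloneqq}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\textup{Lip}_{W}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
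\newcommand{\tp}{\top}
\newcommand{\TW}{T_{W}}
\newcommand{\phis}{\varphi^{*}}
\newcommand{\phiN}{\varphi^{(N)}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{\LARGE \bf
An Elementary Proof of the Graphon Approximation\\
for Nonlinear Opinion Dynamics
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Opinion dynamics with saturated interactions on a large random graph stay close to a continuum system over the underlying graphon.
Xing, Bizyaeva, and Johansson derived this from a sharp spectral-norm bound for sparse random matrices.
We give a short, self-contained proof that needs no such bound.
The saturation clips the sampling error of each agent, and one application of Markov's inequality controls the clipped error at all bounded states.
For a piecewise Lipschitz graphon, initial condition, and input, the $L^2$ error at time $t$ is $O(e^{Lt}/\sqrt{N\kappa_N})$ with probability at least $1-e^{-N}$, where $N$ is the network size, $N\kappa_N$ is the degree scale, and $L$ is a constant.
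No lower bound on the degrees or on the graphon is required.
The logarithmic approximation horizon follows for every tolerance that exceeds the initial discretization error by a fixed factor.
We also recover the approximation of the leading eigenvector by elementary means, when $N\kappa_N\ge\log N$ and the leading eigenvalue of the graphon is simple.
\end{abstract}

\section{INTRODUCTION}
Models with saturated interactions explain how a group can leave a neutral state and form strong opinions~\cite{bizyaeva2023}.
When the network is large, it is convenient to replace it by a graphon~\cite{lovasz2012} and to study a single continuum equation.
Xing, Bizyaeva, and Johansson~\cite{xing2026} justified this replacement for positive piecewise Lipschitz graphons and random graphs whose degree scale $N\kappa_N$ is at least logarithmic in the size $N$.
Their main theorem keeps the two trajectories within distance $\eps$, with high probability, for a time of order $\log(\eps^2N\kappa_N)$.

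Their proof combines Gronwall's inequality with the fact that the centered adjacency matrix has spectral norm $O(\sqrt{N\kappa_N})$.
This fact is quoted from~\cite[Theorem~5.2]{lei2015}, and it contains nearly all the difficulty.
It also gives more than the dynamics require.
A spectral norm must account for vectors concentrated on a few agents, whereas both the opinions and the output of the saturation are bounded at every agent.
We show that these two bounds reduce the probabilistic part of the proof to a short computation.

\subsection{Related Work}
The spectral bound of~\cite{lei2015} follows the method of Kahn and Szemer\'edi~\cite{friedman1989} and Feige and Ofek~\cite{feige2005}.
That method discretizes the sphere, treats light pairs of coordinates by exponential moments, and treats heavy pairs by a discrepancy property and a dyadic case analysis.
Other proofs use moment comparison with Gaussian matrices~\cite{bandeira2016}, or Grothendieck--Pietsch factorization and an iterated graph decomposition~\cite{le2017}.
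Matrix concentration inequalities are easier to apply~\cite{oliveira2009,avella2020}, but they lose a factor $\sqrt{\log N}$.
Trajectory bounds with logarithmic losses are known for graph neural differential equations~\cite{yan2026}.
The sequel~\cite{xing2026b} to~\cite{xing2026} uses matrix concentration to study bifurcations and does not revisit the trajectory bound.

Spectral norms have been avoided in related models.
For Kuramoto-type systems with $\kappa_N=N^{-a}$ and $a<1/2$, Medvedev~\cite{medvedev2019} evaluates the sampling error along the averaged trajectory and obtains the order $1/(\kappa_N\sqrt N)$.
Oliveira and Reis~\cite{oliveira2019} treat interacting diffusions with any diverging degree through the $\ell^\infty\to\ell^1$ norm, which is controlled by a union bound over sign vectors, as in Gu\'edon and Vershynin~\cite{guedon2016}.
We borrow from them the idea of testing the matrix only on bounded vectors.
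Interpolating that $\ell^1$ estimate with a uniform bound, however, gives only the order $(N\kappa_N)^{-1/4}$ in $L^2$.

The closest relative of our key lemma is the $\ell^\infty\to\ell^2$ estimate for rows of moderate degree, which is the first step of Le, Levina, and Vershynin~\cite{le2017}.
We clip the output of each row instead of discarding rows.
The Gaussian weights in our union bound are a discrete form of the method of mixtures (see, e.g.,~\cite{delapena2004}).

\subsection{Contributions}
We reprove the trajectory approximation~\cite[Theorem~1]{xing2026} for piecewise Lipschitz graphons and data (Theorem~\ref{thm:dynamics}).
The Gronwall step is that of~\cite{xing2026}, and the discretization step is standard~\cite{avella2020}.
The simplification is that Lemma~\ref{lem:clip} replaces the spectral theorem of~\cite{lei2015}.
The proof of the lemma uses the inequality $e^s\le1+s+s^2$ on $[-1,1]$, Markov's inequality, and rounding to integers.
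It involves no heavy pairs, no discrepancy property, and no estimate of the degrees.

The same argument removes the positivity and degree assumptions of~\cite{xing2026} and lowers the failure probability from $N^{-r}$ to $e^{-N}$.
One correction is needed.
The statement in~\cite{xing2026} admits tolerances below the error at time zero, where it is false, and we exclude these with an arbitrarily small fixed relative margin (Remark~\ref{rmk:tolerance}).

Adding two counting estimates, we also recover the eigenvector approximation~\cite[Theorem~2]{xing2026} at its original rate, for a simple leading eigenvalue and $N\kappa_N\ge\log N$ (Theorem~\ref{thm:vector}).
This part is not needed for Theorem~\ref{thm:dynamics}.

\subsection{Outline}
Section~\ref{sec:prel} sets up the two systems.
Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} summarizes the argument.
Complete proofs are in the Appendix.

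\subsubsection*{\bf Notation}
Let $\mtci\Let[0,1]$, and call $\mtcb_i\Let((i-1)/N,i/N]$, $1\le i\le N$, the cells.
We identify $\bfx\in\RR^N$ with the step function equal to $x_i$ on $\mtcb_i$, so $N\times N$ matrices act on step functions.
The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ always refer to $L^2(\mtci)$ or to the induced operator norm.
The Euclidean norm is written $|\bfx|$, so $\|\bfx\|_2^2=|\bfx|^2/N$.
The orthogonal projection $\Pi$ replaces a function by its average on each cell.
Scalar functions act on vectors entrywise.

\section{Preliminaries and Problem Statement}\label{sec:prel}
We work in the setting of~\cite{xing2026} and omit most superscripts~$(N)$.

\subsection{Nonlinear Opinion Dynamics}
Let $A=[a_{ij}]$ be the adjacency matrix of a simple graph on $N$ agents.
Fix $\kappa_N\in(0,1]$, and write
\[
\rho\Let N\kappa_N\le N
\]
for the degree scale.
The opinions $\bfx(t)\in\RR^N$ obey
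\begin{equation}\label{eq:finite}
\dot{\bfx}=-\bar d\,\bfx+uS\Big(\alpha\bfx+\frac{\gamma}{\rho}A\bfx\Big)+\bfb .
\end{equation}
Here $\bar d>0$ is the damping, $u>0$ the attention, $\alpha\ge0$ and $\gamma>0$ are weights, $\bfb$ is the input, and $S=\tanh$.
We use only that $S$ is $1$-Lipschitz and $|S|\le1$.

\subsection{Graphons and Random Graphs}
A graphon is a symmetric measurable map $W\colon\mtci^2\to[0,1]$.
The operator $(\TW f)(y)\Let\int_{\mtci}W(y,z)f(z)dz$ on $L^2(\mtci)$ is compact and self-adjoint, with $\|\TW\|_2\le1$.

\begin{defn}[Random graph model]\label{defn:graph}
Let $\bar A=[\bar a_{ij}]$, where $\bar a_{ij}$ is the average of $W$ on $\mtcb_i\times\mtcb_j$.
The entries $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $\kappa_N\bar a_{ij}$, and $a_{ii}=0$.
We set $P\Let\EE A$ and $Z=[z_{ij}]\Let A-P$.
\end{defn}

Of the two parts of~\cite[Assumption~1]{xing2026}, we keep the regularity and drop the lower bound $W\ge\eps_W>0$.

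\begin{asmp}\label{asmp:lip}
There is a partition of $\mtci$ into intervals $\mtci_1,\dots,\mtci_{k_W}$ such that, on every $\mtci_k\times\mtci_q$, the graphon is Lipschitz in each variable with constant $\Lip$.
\end{asmp}

\subsection{Problem Formulation}
The continuum system for $\theta(t)=\theta(\cdot,t)\in L^2(\mtci)$ is
\begin{equation}\label{eq:continuum}
\dot\theta=-\bar d\,\theta+uS(\alpha\theta+\gamma\TW\theta)+b .
\end{equation}
Both vector fields are globally Lipschitz, so both systems have unique global $C^1$ solutions.
The finite system receives the averaged data $\bfx(0)=\Pi\theta(0)$ and $\bfb=\Pi b$.
Define
\[
\xi(t)\Let\bfx(t)-\theta(t),\qquad \eps_0\Let\|\xi(0)\|_2 .
\]
The initial error $\eps_0$ depends on $N$ but is not random.

{\bf Problem.}
Bound $\|\xi(t)\|_2$, and the distance between the leading eigenfunctions of $A$ and $\TW$, at the rate $1/\sqrt\rho$, without invoking a theorem on norms of random matrices.

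\section{Main Results}\label{sec:results}
Section~\ref{sec:dynamics} treats the trajectories, and Section~\ref{sec:equilibria} the leading eigenvector.

\subsection{Approximation of Dynamics}\label{sec:dynamics}
Set $L\Let\bar d+u(\alpha+\gamma)$.

\begin{thm}[Approximation of dynamics]\label{thm:dynamics}~\\\indent
Let Assumption~\ref{asmp:lip} hold, and let $\theta(0)$ and $b$ be piecewise Lipschitz.
There is a constant $K\ge1$, depending only on $W$, $\theta(0)$, $b$, $\bar d$, $u$, $\alpha$, and $\gamma$, with the following property.
For all $N\ge1$ and $\kappa_N\in(0,1]$, we have $\eps_0\le K/\sqrt N$ and, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:main}
\|\xi(t)\|_2\le\eps_0e^{Lt}+\frac{K(e^{Lt}-1)}{\sqrt{N\kappa_N}}\quad\text{for all }t\ge0 .
\end{equation}
Consequently, for $\eps>0$ and $0\le T\le C\log(\eps^2N\kappa_N)$,
\begin{equation}\label{eq:horizon}
\PP\Big\{\sup_{t\in[0,T]}\|\xi(t)\|_2\le\eps\Big\}\ge1-e^{-N}\ge1-N^{-2}
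\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\eps^2N\kappa_N\ge16K^4$, with $C=1/(4L)$;
\item[(ii)] $\eps\ge\tau\eps_0$ for any fixed $\tau>1$, with a constant $C>0$ depending only on $\tau$, $K$, and $L$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:dynamics}.
\end{proof}

The graph affects agent $i$ through the sampling error $[Z\bfx]_i/\rho$.
Since this error sits inside $S$, its effect cannot exceed a constant.
It is therefore enough to estimate the error after applying the clipping function
\[
\chi(s)\Let\min\{1,|s|\}.
\]
The next lemma does this, and it is the only probabilistic input to Theorem~\ref{thm:dynamics}.

\begin{lem}[Clipped sampling error]\label{lem:clip}~\\\indent
For every graphon, $N\ge1$, and $\kappa_N\in(0,1]$, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:clip}
\|\chi(Z\bfx/\rho)\|_2\le\frac{14}{\sqrt\rho}\quad\text{for all }\bfx\in[-1,1]^N .
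\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

The bound is uniform over the cube, so it applies at all times to the rescaled trajectory, although the trajectory depends on the graph.
It also holds when $\rho=o(\log N)$, where vertices of high degree can destroy spectral concentration~\cite{le2017}.

\begin{rmk}\label{rmk:tolerance}
Theorem~1 of~\cite{xing2026} is worded for every $\eps>0$, but $\eps\ge\eps_0$ is necessary and does not follow from its hypotheses.
Take $W\equiv1$, $\kappa_N=1$, an odd $N\ge3$, and $\theta(0)$ equal to $10$ on $[0,1/2]$ and to $0$ elsewhere.
Then $\eps_0=5/\sqrt N$.
For $\eps=2/\sqrt N$ the horizon $C\log4$ is positive, yet the event in~\eqref{eq:horizon} is empty.
The proof in~\cite{xing2026} gives an error $O(e^{Lt}/\sqrt{N\kappa_N})$, which~\eqref{eq:main} implies, and Remark~1 there asks for $N\kappa_N$ to be large compared with $\eps^{-2}$, which is case~(i).
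Case~(ii) reaches the necessary condition up to the factor $\tau$.
If $\kappa_N\le(\tau K)^{-2}$, it covers every $\eps$ with a nonnegative horizon.
\end{rmk}

\subsection{Approximation of Equilibria}\label{sec:equilibria}
On a connected graph without input, the equilibria that bifurcate from the origin are tangent to the leading eigenvector of $A$ (see~\cite[Proposition~1]{xing2026}).
This motivates the second result of~\cite{xing2026}, which concerns that eigenvector.
Let $\phiN$ be any nonnegative eigenvector for $\lambda_{\max}(A)$, viewed as a step function with $\|\phiN\|_2=1$.
Such a vector always exists, and it is unique and positive if the graph is connected.

\begin{thm}[Approximation of the leading eigenvector]\label{thm:vector}~\\\indent
Let Assumption~\ref{asmp:lip} hold, and let the largest eigenvalue of $\TW$ be simple, with positive unit eigenfunction $\phis$.
There is a constant $K_W$, depending only on $W$, such that whenever $N\kappa_N\ge\log N$,
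\[
\PP\Big\{\|\phiN-\phis\|_2\le\frac{K_W}{\sqrt{N\kappa_N}}\Big\}\ge1-\frac1N .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:vector}.
\end{proof}

Since $\eps_W\le1$, the condition $N\kappa_N\ge\eps_W^{-1}\log N$ of~\cite{xing2026} implies ours.
The rate comes from applying Lemma~\ref{lem:clip} to the cell averages of the bounded function $\phis$.
Beyond this, the quadratic form of $Z/\rho$ only has to stay below a fixed fraction of the spectral gap, and a rough edge count suffices for that.

The passage from $L^2$ bounds to distribution functions in~\cite[Theorem~3]{xing2026} is a deterministic use of Chebyshev's inequality.
It applies unchanged to both theorems above.

\section{Conclusions}\label{sec:conclusion}
For piecewise Lipschitz graphons and data, the continuum approximation of saturated opinion dynamics follows from one exponential moment and Gronwall's inequality.
Saturation is used twice: it confines the state to a cube, and it clips the sampling error.
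The resulting error on a fixed time interval vanishes whenever the degree scale diverges.
For degrees that are at least logarithmic and a simple leading eigenvalue, the same estimate supplies the rate of the eigenvector approximation.

\appendix
\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}
Let $\Lambda\Let\{\bfk\in\ZZ^N\colon\max_i|k_i|\le\sqrt\rho\}$.
For $\bfk\in\Lambda$ and $\bfx\in\{-1,1\}^N$, write
\[
\frac{\bfk^\tp Z\bfx}{2\sqrt\rho}=\sum_{i<j}c_{ij}z_{ij},\qquad c_{ij}\Let\frac{k_ix_j+k_jx_i}{2\sqrt\rho}.
\]
Then $|c_{ij}|\le1$ and $c_{ij}^2\le(k_i^2+k_j^2)/(2\rho)$.
The $z_{ij}$, $i<j$, are independent and centered, with $|z_{ij}|\le1$ and $\EE z_{ij}^2\le\kappa_N$.
Since $e^s\le1+s+s^2$ on $[-1,1]$,
\[
\EE\exp\Big(\frac{\bfk^\tp Z\bfx}{2\sqrt\rho}\Big)\le\exp\Big(\kappa_N\sum_{i<j}c_{ij}^2\Big)\le e^{|\bfk|^2/2}.
\]
As $\sum_{m\in\ZZ}e^{-m^2}<2$, the sum
\[
\sum_{\bfx\in\{-1,1\}^N}\ \sum_{\bfk\in\Lambda}\exp\Big(\frac{\bfk^\tp Z\bfx}{2\sqrt\rho}-\frac32|\bfk|^2\Big)
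\]
has mean at most $4^N\le e^{2N}$.
By Markov's inequality, it is at most $e^{3N}$ with probability at least $1-e^{-N}$.
On that event each term is at most $e^{3N}$, which means
\begin{equation}\label{eq:bilinear}
\bfk^\tp Z\bfx\le\sqrt\rho\,(3|\bfk|^2+6N)\quad\text{for all }\bfk\in\Lambda .
\end{equation}
The left side is linear in $\bfx$, so~\eqref{eq:bilinear} extends from sign vectors to all $\bfx\in[-1,1]^N$.

Given such an $\bfx$, put $\bfw\Let Z\bfx$ and choose
\[
k_i\Let\sgn(w_i)\Big\lfloor\frac{\min\{\rho,|w_i|\}}{4\sqrt\rho}\Big\rfloor .
\]
Then $\bfk\in\Lambda$ and $\bfk^\tp\bfw\ge4\sqrt\rho\,|\bfk|^2$, so~\eqref{eq:bilinear} gives $|\bfk|^2\le6N$.
Finally, $\chi(w_i/\rho)\le4(|k_i|+1)/\sqrt\rho$, and hence
\[
\|\chi(\bfw/\rho)\|_2\le\frac{4(\sqrt6+1)}{\sqrt\rho}\le\frac{14}{\sqrt\rho}.
\]

\subsection{Proof of Theorem~\ref{thm:dynamics}}\label{app:dynamics}
\emph{Discretization.}
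Let $g$ be $\ell$-Lipschitz on each of $q$ intervals that partition $\mtci$.
Then $|g-\Pi g|\le\ell/N$ outside at most $q$ cells, so
\begin{equation}\label{eq:average}
\|g-\Pi g\|_2^2\le(\ell^2+4q\|g\|_\infty^2)/N .
\end{equation}
Thus $\eps_0$ and $\|b-\Pi b\|_2$ are $O(1/\sqrt N)$.
If $\|f\|_2\le1$, then~\eqref{eq:average} applies to $g=\TW f$ with $\ell=\Lip$, $q=k_W$, and $\|g\|_\infty\le1$.
So $(I-\Pi)\TW$ and its adjoint $\TW(I-\Pi)$ have norm $O(1/\sqrt N)$, and the same follows for
\[
\TW-\Pi\TW\Pi=(I-\Pi)\TW+\Pi\TW(I-\Pi).
\]
Now $\Pi\TW\Pi=N^{-1}\bar A\Pi$, and $\bar A/N-P/\rho$ is diagonal with entries in $[0,1/N]$.
Hence, for a constant $c_W$ depending only on $W$,
\begin{equation}\label{eq:R}
R\Let\rho^{-1}P\Pi-\TW\quad\text{satisfies}\quad\|R\|_2\le c_W/\sqrt N .
\end{equation}

\emph{Comparison of trajectories.}
Since $|S|\le1$, variation of constants in~\eqref{eq:finite} gives, for all $t\ge0$,
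\[
\|\bfx(t)\|_\infty\le M\Let\max\{\|\theta(0)\|_\infty,\ (u+\|b\|_\infty)/\bar d\}.
\]
The arguments of $S$ in~\eqref{eq:finite} and~\eqref{eq:continuum} differ by
\[
\big(\alpha\xi+\gamma\TW\xi+\gamma R\bfx\big)+\gamma M\,\frac{Z(\bfx/M)}{\rho}.
\]
Because $S$ is $1$-Lipschitz and $|S|\le1$, all real $a,h,s$ satisfy
\[
|S(a+h+\gamma Ms)-S(a)|\le|h|+(2+\gamma M)\chi(s).
\]
On the event~\eqref{eq:clip}, applied to $\bfx(t)/M$, we obtain for all $t\ge0$
\begin{align*}
\|\dot\xi\|_2&\le L\|\xi\|_2+\|b-\Pi b\|_2+\frac{u\gamma c_WM}{\sqrt N}+\frac{14u(2+\gamma M)}{\sqrt\rho}\\
&\le L\big(\|\xi\|_2+K/\sqrt\rho\big).
\end{align*}
Here we used $\rho\le N$ and chose $K\ge1$ large enough, independently of $N$ and $\kappa_N$, and such that also $\eps_0\le K/\sqrt N$.
Integrating and applying Gronwall's inequality to $\|\xi\|_2+K/\sqrt\rho$ proves~\eqref{eq:main}.

\emph{The horizon.}
Put $\sigma\Let\eps\sqrt\rho$ and let $0\le t\le2C\log\sigma$, so that $\sigma\ge1$.
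We check that~\eqref{eq:main} implies $\sqrt\rho\,\|\xi(t)\|_2\le\sigma$.

In case~(i), $\sqrt\rho\,\|\xi(t)\|_2\le2Ke^{Lt}$, and both $2K$ and $e^{Lt}$ are at most $\sqrt\sigma$.

In case~(ii), define $\beta\in(0,1]$ by $K^\beta=\tau^{1-\beta}$, and let $C\Let\beta/(2(K+1)L)$.
Then
\[
\sqrt\rho\,\eps_0\le\min\{K,\sigma/\tau\}\le K^\beta(\sigma/\tau)^{1-\beta}=\sigma^{1-\beta}.
\]
By~\eqref{eq:main} and Bernoulli's inequality,
\begin{align*}
\sqrt\rho\,\|\xi(t)\|_2&\le\sigma^{1-\beta}\big(1+(K+1)(e^{Lt}-1)\big)\\
&\le\sigma^{1-\beta}e^{(K+1)Lt}\le\sigma .
\end{align*}
This completes the proof of Theorem~\ref{thm:dynamics}.

\subsection{Proof of Theorem~\ref{thm:vector}}\label{app:vector}
We first bound the quadratic form of $Z$ roughly.
The argument uses the known principle that the maximum degree and the density of subgraphs control the spectral radius (see Hayes~\cite{hayes2006}).
We prove the form we need by integrating over level sets, as in Cheeger's inequality.

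\begin{lem}\label{lem:rough}
Let $\eta\in(0,1)$, $\delta\Let\eta^4/6$, and $\rho\ge\max\{\log N,6/\eta^2\}$.
With probability at least $1-1/N$, all $\bfx\in\RR^N$ satisfy
\begin{align}
\|Z\bfx\|_2/\rho&\le126\,\|\bfx\|_\infty/\sqrt\rho,\label{eq:unclipped}\\
\ip{\bfx}{Z\bfx}/\rho&\le\big(17\eta+252/\sqrt{\delta\rho}\big)\|\bfx\|_2^2.\label{eq:form}
\end{align}
\end{lem}
\begin{proof}
Chernoff's bound states that a sum of independent Bernoulli variables with mean at most $\mu$ is at least $s>0$ with probability at most $(e\mu/s)^s$.
So all degrees are at most $8\rho$, except with probability $N(e/8)^{8\rho}\le N^{-7}$.
Likewise, a given set of $m\le\delta N$ vertices spans more than $\eta^2\rho m$ edges with probability at most
\[
\Big(\frac{em}{2\eta^2N}\Big)^{\eta^2\rho m}\le\Big(\frac{m}{eN}\Big)^{3m},
\]
because the base on the left is at most $\sqrt{m/(eN)}$ and $\eta^2\rho\ge6$.
There are at most $(eN/m)^m$ such sets, and $(m/(eN))^{2m}\le(eN)^{-2}$ for $1\le m\le N$.
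Since $N\ge\rho\ge6$, we have $e^{-N}+N^{-7}+e^{-2}/N\le1/N$.
Thus, with probability at least $1-1/N$, the bound~\eqref{eq:clip} holds, all degrees are at most $8\rho$, and every set of $m\le\delta N$ vertices spans at most $\eta^2\rho m$ edges.
We work on this event.

For $\bfx\in[-1,1]^N$, the entries of $Z\bfx/\rho$ lie in $[-9,9]$, where $|s|\le9\chi(s)$.
So~\eqref{eq:clip} gives~\eqref{eq:unclipped}.

For~\eqref{eq:form}, let $\|\bfx\|_2=1$.
Set $h_i\Let x_i$ if $|x_i|>\delta^{-1/2}$, and $h_i\Let0$ otherwise.
Then $\bfh$ has at most $\delta N$ nonzero entries.
With $\mtcu_s\Let\{i\colon h_i^2>s\}$,
\[
\sum_{i,j}a_{ij}\min\{h_i^2,h_j^2\}=\int_0^\infty\!\!\sum_{i,j\in\mtcu_s}a_{ij}\,ds\le2\eta^2\rho|\bfh|^2 .
\]
Since $|h_ih_j|\le\eta(h_i^2+h_j^2)+\min\{h_i^2,h_j^2\}/(4\eta)$, the degree bound yields $\bfh^\tp A\bfh\le(16+\frac12)\eta\rho|\bfh|^2$.
Also $|\bfh^\tp P\bfh|\le\kappa_N(\sum_i|h_i|)^2\le\delta\rho|\bfh|^2$.
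Hence $\ip{\bfh}{Z\bfh}\le17\eta\rho$.
Finally,
\[
\ip{\bfx}{Z\bfx}=\ip{\bfh}{Z\bfh}+\ip{\bfx+\bfh}{Z(\bfx-\bfh)},
\]
where $\|\bfx+\bfh\|_2\le2$ and $\|\bfx-\bfh\|_\infty\le\delta^{-1/2}$.
Applying~\eqref{eq:unclipped} to $\bfx-\bfh$ gives~\eqref{eq:form}.
\end{proof}

We finish with the usual comparison of Rayleigh quotients (cf.\ the curvature argument of~\cite{vu2013}).
Let $\lambda\Let\ip{\phis}{\TW\phis}$ be the largest eigenvalue.
It is positive, since otherwise $W=0$ almost everywhere and $\lambda$ is not simple.
From $\lambda\phis=\TW\phis$ we get $\|\phis\|_\infty\le1/\lambda$.
By compactness and simplicity, there is $\Delta\in(0,1]$ such that every unit $f\in L^2(\mtci)$ satisfies
\begin{equation}\label{eq:gap}
\lambda-\ip{f}{\TW f}\ge\Delta\big(1-\ip{f}{\phis}^2\big).
\end{equation}

Take $\eta\Let\Delta/136$ and $\delta\Let\eta^4/6$.
Choose $\rho_0\ge6/\eta^2$, depending only on $W$, with $(252/\sqrt\delta+c_W)/\sqrt{\rho_0}\le\Delta/8$.
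Let $w\Let\phiN-\phis$.
If $\rho<\rho_0$, then $\|w\|_2\le2\le2\sqrt{\rho_0/\rho}$ for every graph.

Suppose now that $\rho\ge\rho_0$ and that the event of Lemma~\ref{lem:rough} occurs.
Consider the self-adjoint operator
\[
D\Let\rho^{-1}A\Pi-\TW=\rho^{-1}Z\Pi+R .
\]
Using~\eqref{eq:R}, together with~\eqref{eq:form} for $\Pi w$ and~\eqref{eq:unclipped} for $\Pi\phis$, we get
\[
\ip{w}{Dw}\le\frac\Delta4\|w\|_2^2,\qquad\|D\phis\|_2\le\frac{126/\lambda+c_W}{\sqrt\rho}.
\]
Both eigenfunctions are nonnegative, so $\ip{\phiN}{\phis}\in[0,1]$ and $1-\ip{\phiN}{\phis}^2\ge\|w\|_2^2/2$.
Since $\lambda_{\max}(A)\ge0$, the function $\phiN$ maximizes $\ip{f}{A\Pi f}$ over unit $f\in L^2(\mtci)$.
These two facts and~\eqref{eq:gap} give
\begin{align*}
\frac\Delta2\|w\|_2^2&\le\ip{\phis}{\TW\phis}-\ip{\phiN}{\TW\phiN}\\
&\le\ip{\phiN}{D\phiN}-\ip{\phis}{D\phis}\\
&=\ip{w}{Dw}+2\ip{w}{D\phis}\\
&\le\frac\Delta4\|w\|_2^2+2\|w\|_2\|D\phis\|_2 .
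\end{align*}
Therefore $\|w\|_2\le8\|D\phis\|_2/\Delta$.
Theorem~\ref{thm:vector} follows with $K_W\Let\max\{2\sqrt{\rho_0},\ 8(126/\lambda+c_W)/\Delta\}$.

\end{document}
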